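# Optimistic Sample Size Is Arbitrary at Depth Three and Rigid at Depth Two

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimistic sample size of a target function is the smallest rank of a model's Jacobian among the parameters that express it. So far it has been computed one architecture at a time. We ask the inverse question: which assignments of sample sizes to targets can any model have? We answer it for models that are polynomial in their parameters and express an $N$-dimensional linear space. An assignment occurs exactly when it is semialgebraic and the targets of sample size at most $r$ form a set of dimension at most $r$. Degree, or depth, three always suffices. Depth two is rigid, however many parameters it has. Its targets of sample size at most $r$ lie in finitely many affine subspaces of dimension at most $r(r+3)/2$. For $r<N/2$, they also lie in finitely many hypersurfaces whose degree is bounded in terms of $N$ alone. Consequently, an explicit curve of targets costs one sample at depth three and at least $N/2$ at depth two. Rank-one tensors of order $p$ and side $d$ cost $p(d-1)+1$ samples at depth three and $\Theta(d^{\lceil p/2\rceil})$ at depth two. The lower bounds also hold for minimum-norm interpolation.

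## 1 Introduction

A nonlinear model can recover some targets from far fewer samples than the dimension of its function space. Zhang et al. [1] measure this ability by the optimistic sample size. They obtain $k$ for $k$-sparse targets in deep diagonal models and $2rd-r^2$ for rank-$r$ targets in matrix factorization, and they also treat two-layer networks. Later work gave the notion a formal recovery guarantee [2], studied nonlinear recovery near the target set [3], and characterized the full-rank parameters of deep tanh networks [4]. These results pass from an architecture to its sample sizes. A designer faces the reverse problem: given the targets that should be cheap, find a model that makes them cheap.

In [1], the optimistic estimate is likened to the conservation of elements in chemistry. A conservation law raises two further questions. Is it the only obstruction? And what apparatus is needed to carry out everything that it permits? We ask both questions of the optimistic sample size. Since [1] calls models with the same optimistic sample sizes *optimistically equivalent*, this amounts to listing the equivalence classes and finding the depth needed to represent them.

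The first question has a simple answer. By Sard's theorem, the targets that cost at most $r$ samples form a set of dimension at most $r$. We prove that this is the only constraint on polynomial models, and that depth three realizes everything it allows.

Depth two obeys two further laws. Both follow from the fact that any two linearizations of a quadratic model share a function. They give lower bounds for all depth-two architectures at once, with no restriction on size. On a suitable one-parameter family, the third layer reduces the optimistic sample size from $N/2$ to one.

The closest inverse result we know is that of Li et al. [5], who realize mirror flows by reparametrization. It concerns dynamics rather than rank. Our proofs use several older ideas. Multiplying quadratic equations by new variables to form a cubic is standard in hardness proofs [6]. Families of pairwise intersecting subspaces go back to Morin [7]. The count in our Theorem 2 parallels bounds for dual arcs [8] and Zak's bound for secant-defective varieties [9]. Our tensor bound splits derivatives as in the barrier for rank methods [10]. Raz's elusive functions [11] concern families that escape quadratic maps with few parameters, whereas our lower bounds allow any number of parameters.

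Like the estimates in [1], our upper bounds describe a best case. They do not assert recovery from a small random initialization. Section 6 states what they imply about actual recovery.

## 2 Optimistic sample size of polynomial models

We consider models
$$
f_\theta(x)=\langle F(\theta),x\rangle,\qquad x\in\mathbb R^N,
$$
where $F:\mathbb R^M\to\mathbb R^N$ is polynomial, and we identify a function with its coefficient vector. The coordinates of $x$ may be replaced by any $N$ linearly independent features without changing the ranks below. Following [1], the model rank and the optimistic sample size are
$$
R_F(\theta)=\operatorname{rank}dF(\theta),\qquad R_F(f)=\min_{F(\theta)=f}R_F(\theta).
$$
We set $R_F(f)=\infty$ if $f$ is not expressible, and write $Z_r=\{f:R_F(f)\le r\}$.

The **depth** of a model is the degree of $F$. A linear network with $L$ trainable layers has depth at most $L$, whatever its connections, weight sharing or skip connections. A model is **layered** if $F$ is multilinear in $L$ blocks of parameters. These are the linear tensor networks of [12], and they include matrix factorization and the deep product model of [1].

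A model is **full** if $F$ is onto. Adding a term $cv$, with new parameters $c\in\mathbb R$ and $v\in\mathbb R^N$, makes any depth-two model full. This raises no optimistic sample size, because the derivative of $cv$ vanishes at $c=0$, $v=0$.

A function $\rho:\mathbb R^N\to\{0,\dots,N\}$ is **admissible** if its level sets are semialgebraic, that is, finite unions of sets defined by polynomial equations and inequalities, and
$$
\dim\{f:\rho(f)\le r\}\le r\qquad\text{for every }r. \tag{1}
$$
We call (1) the *dimension law*. The sets $Z_r$ of every polynomial model satisfy it (Appendix A.1).

## 3 Optimistic estimate on simple models

Suppose that we want to favor the geometric sequences $(s,s^2,\dots,s^N)$. Consider the depth-three model
$$
F(y,\lambda)=y+\sum_{j=1}^{N-1}(y_{j+1}-y_1y_j)\,\lambda_j,\qquad y,\lambda_j\in\mathbb R^N. \tag{2}
$$
If $y$ is not a geometric sequence, some bracket is nonzero, and the derivative in the corresponding $\lambda_j$ already has rank $N$. If $y$ is a geometric sequence, then $F=y$ for every $\lambda$. The vectors $\lambda_j$ then act as Lagrange multipliers and can cancel the derivative in all directions transverse to the curve. Hence $R_F=1$ on the curve and $R_F=N$ elsewhere.

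Depth two has less freedom. The tangent lines of the parabola $\theta\mapsto(\theta,\theta^2)$ meet pairwise. More generally, every model of depth at most two satisfies
$$
F(\theta)+\tfrac12\,dF(\theta)(\theta'-\theta)=F(\theta')+\tfrac12\,dF(\theta')(\theta-\theta'). \tag{3}
$$
Thus its affine tangent spaces at any two parameters intersect. For $N\ge3$, generic tangent lines of the curve of geometric sequences are skew. We will see that a depth-two model must enlarge these lines to dimension of order $\sqrt N$.

## 4 Optimistic estimate on depth-three models

The mechanism in (2) is universal.

**Theorem 1 (universality at depth three).** *For $\rho:\mathbb R^N\to\{0,\dots,N\}$, the following are equivalent.*

1. *$\rho$ is admissible.*
2. *$\rho=R_F$ for a full polynomial model.*
3. *$\rho=R_F$ for a full model of depth at most three.*

*For each $L\ge3$, the function $\rho$ is the optimistic sample size of a full layered model with $L$ layers if and only if it is admissible, $\rho(0)=0$, and $\rho(tf)=\rho(f)$ for all $t\ne0$.*

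The optimistic equivalence classes of full polynomial models therefore correspond exactly to the admissible functions. Depth beyond three creates no new class.

The minimum of finitely many admissible functions is admissible. More generally, given polynomial models $G_1,\dots,G_J$ with values in $\mathbb R^N$, there is one depth-three model with
$$
R_F(f)=\min\{N,R_{G_1}(f),\dots,R_{G_J}(f)\}\qquad\text{for every }f. \tag{4}
$$
For example, take all two-layer networks of bounded width with a fixed polynomial activation, over all patterns of connection and weight sharing. A single model then charges each target only for its cheapest pattern. For these networks, the cost of unnecessary connections described in [1] can be removed by changing the parametrization.

## 5 Optimistic estimate on depth-two models

Throughout this section, $F$ has depth at most two and $M$ is arbitrary.

### 5.1 The square-root law

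**Theorem 2.** *The set $Z_r$ is contained in finitely many affine subspaces of dimension at most $r(r+3)/2$.*

The bound is attained by the model that lists all monomials of degree one and two in $r$ variables. Thus a smooth connected piece of the rank-$r$ locus spans no more than an $r$-parameter model could span.

Conversely, any finite union of linear subspaces $V_i$ of dimension at most $r$ lies in $Z_r$ for the model $\sum_ic_iv_i$, where $c_i\in\mathbb R$ and $v_i\in V_i$. Up to squaring the sample size, depth two therefore favors exactly the subsets of finite unions of subspaces.

A proper affine subspace contains only finitely many geometric sequences. Hence all but finitely many of them have $R_F\ge\sqrt{2N}-3/2$. This order is attained. With $q=\lceil\sqrt N\rceil$, write $s^{i+qj}=s^i\cdot s^{qj}$ for $1\le i\le q$ and $0\le j<q$. A rank-one matrix factorization then gives $R_F\le2q-1$.

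### 5.2 The bounded-degree law

A second obstruction remains even when $r$ is much larger than $\sqrt N$. Put $D=(N+1)^{(N+1)^2}$.

**Theorem 3.** *If $r<N/2$, then $Z_r$ is contained in finitely many hypersurfaces of degree at most $D$. Consequently, with $E=D+1$, the targets*
$$
f(s)=\big(s,\ s^{E},\ s^{E^2},\ \dots,\ s^{E^{N-1}}\big) \tag{5}
$$
*satisfy $R_F(f(s))\ge N/2$ for all but finitely many $s$. For odd $N\ge3$, some depth-two model has $R_F(f(s))\le(N+1)/2$ for every $s$.*

More parameters can increase the number of hypersurfaces, but they cannot raise the bound on their degree. By Theorem 1, a depth-three model assigns sample size one to the entire curve (5).

### 5.3 Rank-one tensors

The separation also appears for a standard family. Let $N=d^p$ with $d,p\ge2$.

**Theorem 4.** *For almost every $(u_1,\dots,u_p)\in(\mathbb R^d)^p$,*
$$
R_F(u_1\otimes\cdots\otimes u_p)+1\ \ge\ \frac{d^p}{\sum_{j\le p/2}\binom pj d^j}\ \ge\ 2^{-p}d^{\lceil p/2\rceil}.
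$$

Reshaping the tensor into a nearly square matrix, as in [13], and factorizing it gives $R_F\le d^{\lceil p/2\rceil}+d^{\lfloor p/2\rfloor}-1$. For fixed $p$, this reshaping is therefore optimal up to a constant among all depth-two models.

Rank-one tensors form a scale-invariant set of dimension $p(d-1)+1$. By Theorem 1, three layers attain this number for every order $p$. The table collects the best sample sizes attainable at almost every member of each family. The first two rows come from [1] and the dimension law.

| Targets | Depth two | Depth three or more |
|---|---|---|
| $k$-sparse vectors | $k$ | $k$ |
| Rank-$r$ matrices of size $d\times d$ | $2rd-r^2$ | $2rd-r^2$ |
| Geometric sequences | $\Theta(\sqrt N)$ | $1$ |
| Rank-one tensors of fixed order $p$ | $\Theta(d^{\lceil p/2\rceil})$ | $p(d-1)+1$ |
| The curve (5), $N\ge3$ odd | $(N+1)/2$ | $1$ |

## 6 From optimistic estimate to recovery

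Let the rows of $X\in\mathbb R^{n\times N}$ be the training inputs, and let the loss be $\|X(F(\theta)-f^*)\|^2$. Our lower bounds apply to minimum-norm interpolation, the idealization of vanishing weight decay.

**Proposition 5.** *Let $F$ be a polynomial model, let $f^*\ne F(0)$ be expressible, and let $n<R_F(f^*)$. For almost every $X$, no interpolating parameter of least Euclidean norm expresses $f^*$.*

For instance, minimum-norm interpolation with any depth-two model needs at least $d^3/(3d+1)-1$ Gaussian measurements to recover a generic rank-one $d\times d\times d$ tensor.

In the other direction, every admissible assignment can be attained by gradient flow at the price of one extra sample.

**Proposition 6.** *For every admissible $\rho$, there is a full polynomial model with $R_F=\rho$ and the following property. For every $f^*$, every $n\ge\min\{\rho(f^*)+1,N\}$ and almost every $X$, gradient flow converges to a parameter expressing $f^*$ from a nonempty open set of initializations.*

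The model in Proposition 6 generally has depth greater than three.

## 7 Conclusions and discussion

### 7.1 What depth contributes

At depth one, the optimistic sample size is constant on the expressible functions. At depth two, it can vary, subject to the square-root and bounded-degree laws. At depth three, it can be any admissible function.

The deep diagonal models of [1] are optimistically equivalent at all depths $L\ge2$. Their preferred targets form finite unions of subspaces, which depth two already handles optimally. The benefit of a third layer appears for curved families whose span is large compared with their dimension.

### 7.2 What remains open

We have not classified the depth-two equivalence classes exactly, and we do not expect the degree bound $D$ to be optimal. The depth-two laws concern exact recovery. They leave room for approximation by a large finite dictionary of cheap targets.

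Our universal models can be very large, and we give no bound on training time. We also do not know whether Proposition 6 holds at depth three.

## References

[1] Y. Zhang, Z. Zhang, L. Zhang, Z. Bai, T. Luo, Z.-Q. J. Xu. Optimistic estimate uncovers the potential of nonlinear models. arXiv:2307.08921, 2023.

[2] Y. Zhang, L. Zhang, Z. Zhang, Z. Bai. Local linear recovery guarantee of deep neural networks at overparameterization. arXiv:2406.18035, 2024.

[3] L. Zhang, Y. Zhang, T. Luo. Geometry and local recovery of global minima of two-layer neural networks at overparameterization. arXiv:2309.00508, 2023.

[4] P. Grohs, M. Trödler. Full rank and stable sampling of tanh networks. arXiv:2611.25867, 2026.

[5] Z. Li, T. Wang, J. D. Lee, S. Arora. Implicit bias of gradient descent on reparametrized models: on equivalence to mirror descent. NeurIPS, 2022.

[6] A. A. Ahmadi, J. Zhang. Complexity aspects of local minima and related notions. Advances in Mathematics 397, 2022.

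[7] U. Morin. Sui sistemi di piani a due a due incidenti. Atti del Reale Istituto Veneto 89, 1930.

[8] S. Yoshiara. Ambient spaces of dimensional dual arcs. Journal of Algebraic Combinatorics 19, 2004.

[9] F. L. Zak. *Tangents and Secants of Algebraic Varieties.* AMS, 1993.

[10] K. Efremenko, A. Garg, R. Oliveira, A. Wigderson. Barriers for rank methods in arithmetic complexity. ITCS, 2018.

[11] R. Raz. Elusive functions and lower bounds for arithmetic circuits. Theory of Computing 6, 2010.

[12] C. Yun, S. Krishnan, H. Mobahi. A unifying view on implicit bias in training linear neural networks. ICLR, 2021.

[13] C. Mu, B. Huang, J. Wright, D. Goldfarb. Square deal: lower bounds and improved relaxations for tensor recovery. ICML, 2014.

[14] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry.* Springer, 1998.

[15] J. Heintz. Definability and fast quantifier elimination in algebraically closed fields. Theoretical Computer Science 24, 1983.

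[16] P.-A. Absil, K. Kurdyka. On the stable equilibrium points of gradient systems. Systems & Control Letters 55, 2006.

## Appendix A: Proofs

We use the following standard facts. The first three are from [14, Chapters 2 and 3], and the fourth is from [15].

**(F1)** Polynomial images of semialgebraic sets are semialgebraic. Every semialgebraic set is a projection of the real zero set of one polynomial.

**(F2)** A semialgebraic set is a finite union of analytic submanifolds, each the image of an open cube under a semialgebraic analytic diffeomorphism. A semialgebraic surjection has a semialgebraic section. A semialgebraic map on a nonempty open set is analytic on a smaller nonempty open set.

**(F3)** A nonempty semialgebraic set in $\mathbb R^N$ has the same dimension as its Zariski closure $V$. Consider the points of $V$ where the gradients of the polynomials vanishing on $V$ span fewer than $N-\dim V$ dimensions. They form an algebraic set of smaller dimension.

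**(F4)** Define the degree of a complex algebraic set as the sum of the degrees of its irreducible components. Degree is submultiplicative under products and intersections, and the closure of a linear image has no larger degree. A subset of $\mathbb C^n$ defined by any number of polynomials of degree at most $\delta\ge1$ has degree at most $\delta^n$. A proper irreducible subvariety of degree $\delta$ lies in a hypersurface of degree at most $\delta$.

### A.1 Universality at depth three (Theorem 1)

**Step 1: Necessity.**

The set $Z_r=F(\{\theta:R_F(\theta)\le r\})$ is semialgebraic by (F1). Suppose that its dimension exceeds $r$. By (F2), there is an analytic map $\theta(\cdot)$ from an open subset of $\mathbb R^{r+1}$ into $\{\theta:R_F(\theta)\le r\}$ such that $F\circ\theta$ is an immersion. This contradicts the chain rule.

In a layered model with at least two layers, the derivative vanishes at the origin, so $R_F(0)=0$. Multiplying one layer by $t\ne0$ multiplies the output by $t$ and preserves the image of the derivative. Hence $R_F(tf)=R_F(f)$.

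**Step 2: Estimate the rank of a multiplier model.**

For polynomial maps $\ell$ and $q=(q_j)$, let
$$
F(y,\lambda)=\ell(y)+\sum_jq_j(y)\lambda_j,\qquad\lambda_j\in\mathbb R^N.
$$
If $q(y)\ne0$, the rank is $N$. If $q(y)=0$, then $F=\ell(y)$ and
$$
\min_\lambda R_F(y,\lambda)=\dim d\ell(y)\big(\ker dq(y)\big). \tag{6}
$$
Indeed, in this case the derivative in $\lambda$ vanishes. The derivative in $y$ is $d\ell+\Lambda\,dq$, where $\Lambda$ has columns $\lambda_j$. It agrees with $d\ell$ on $\ker dq$. On a complement of this kernel, $dq$ is injective, so $\Lambda$ can be chosen to make the derivative vanish there.

**Step 3: Cover the level sets of $\rho$.**

We claim that a semialgebraic set $S$ of dimension at most $k<N$ is a finite union of semialgebraic sets $C$ with the following property. Some polynomial map $g:\mathbb R^N\to\mathbb R^{N-k}$ vanishes on $C$ and has surjective derivative at every point of $C$.

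We use induction on $\dim S$. Choose generators for the ideal of the Zariski closure $V$ of $S$. For each choice $g$ of $N-k$ generators, take the points of $S$ where $dg$ is surjective. These sets cover $S$ outside the exceptional set in (F3). Apply the induction hypothesis to the intersection of $S$ with that exceptional set.

If $S$ is invariant under nonzero scaling, so are $V$ and the exceptional set. Each $g$ then vanishes on the line through any $w\in C$, which gives
$$
dg(w)w=0. \tag{7}
$$

Apply the claim to every level set $\{\rho=k\}$ with $k<N$. We obtain sets $C_i$ covering $\{\rho<N\}$, and maps $g_i$ such that $\dim\ker dg_i(w)=\rho(w)$ on $C_i$. By (F1), write $C_i=\{w:\exists z,\ h_i(w,z)=0\}$.

**Step 4: Construct the model.**

Consider the following equations in $(w,z,\sigma)$:
$$
\sigma_i^2=\sigma_i,\qquad\sum_i\sigma_i=1,\qquad\sigma_ig_i(w)=0,\qquad\sigma_ih_i(w,z)^2=0.
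$$
At a solution, exactly one $\sigma_i$ equals one, and $w\in C_i$. Every point of every $C_i$ occurs. The linearized equations reduce to $\dot\sigma=0$ and $dg_i(w)\dot w=0$. Their solutions therefore project onto $\ker dg_i(w)$, which has dimension $\rho(w)$.

Introduce a variable for each monomial up to the degree of this system. Define these variables successively by equations $y_{\alpha+e_j}=y_\alpha y_{e_j}$, and rewrite the original equations as affine equations in them. The result is a system $q(y)=0$ of degree at most two. Its solutions and its linearized solutions project bijectively onto the old ones.

Let $w(y)$ be the linear projection onto $w$, and set
$$
F(y,\lambda)=w(y)+\sum_jq_j(y)\lambda_j.
$$
This model has depth at most three, and taking $\lambda=0$ shows that it is full. Step 2 gives $R_F=\rho$.

**Step 5: Construct a layered model.**

Assume that $\rho$ is scale invariant and $\rho(0)=0$, so that (7) is available. Take layers $a=(a_0,a')$ and $b=(b_0,b')$, with $a'$ and $b'$ in the space of $y$. For each $q_j$, choose a bilinear form that equals $q_j(y)$ at $a=b=(1,y)$. Adjoin the forms $a_0b'_\nu-b_0a'_\nu$, and call the resulting list $(\tilde q_j)$. The model
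$$
F=c_0b_0\,w(a')+\sum_j\tilde q_j(a,b)\lambda_j
$$
is full and trilinear in $a$, $b$ and $(c_0,\lambda)$.

Consider a parameter with nonzero output. If some $\tilde q_j\ne0$, its rank is $N$. Otherwise $c_0$, $b_0$ and $a'$ are nonzero, and $a_0b'=b_0a'$ gives $a_0\ne0$. Rescaling the layers changes neither the rank nor the value of $\rho$ at the output. We may thus assume $a_0=b_0=c_0=1$, so that $a'=b'=y$ and $q(y)=0$.

In the variables $(a,b,c_0)$, the kernel of $d\tilde q$ is spanned by the three scaling directions and by the directions $\dot a'=\dot b'\in\ker dq(y)$ with $\dot a_0=\dot b_0=\dot c_0=0$. Its image in (6) is $\mathbb Rw+\ker dg_i(w)$. By (7), this has dimension $\rho(w)$. Every nonzero $w$ with $\rho(w)<N$ arises in this way, so $R_F=\rho$.

For $L>3$, multiply $F$ by $L-3$ new scalar parameters. At a nonzero output, their derivatives add only multiples of $F(\theta)$, which already lies in the image of $dF(\theta)$. ∎

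### A.2 The square-root law (Theorem 2)

**Step 1: Polarize the model.**

Define
$$
K(\theta,\theta')=\Big(1,\ F(\theta)+\tfrac12dF(\theta)(\theta'-\theta)\Big)\in\mathbb R^{N+1},\qquad T(\theta)=\operatorname{span}_{\theta'}K(\theta,\theta').
$$
Writing $F(\theta)=c+A\theta+B_0(\theta,\theta)$ with $B_0$ symmetric and bilinear, we get
$$
K(\theta,\theta')=\big(1,\ c+\tfrac12A(\theta+\theta')+B_0(\theta,\theta')\big).
$$
Thus $K$ is symmetric and affine in each argument, which proves (3). Moreover,
$$
\dim T(\theta)=R_F(\theta)+1,\qquad K(\theta,\theta)=(1,F(\theta)),\qquad0\ne K(\theta,\theta')\in T(\theta)\cap T(\theta'). \tag{8}
$$
By (F2), the set $\{\theta:R_F(\theta)\le r\}$ is a finite union of connected analytic manifolds on each of which the rank is constant. It suffices to treat one such manifold $Y$.

**Step 2: Bound the span of $F(Y)$.**

Let $T_Y(\theta)=\operatorname{span}\{K(\theta,\theta'):\theta'\in Y\}$, and let $m\le r+1$ be its largest dimension over $\theta\in Y$. For each $i\le m$, consider the following condition on $(\theta_1,\dots,\theta_m)\in Y^m$:
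$$
K(\theta_i,\theta_1),\dots,K(\theta_i,\theta_m)\ \text{are linearly independent}.
$$
This condition can be satisfied: choose $\theta_i$ attaining the largest dimension, and extend the nonzero vector $K(\theta_i,\theta_i)$ to a basis. By analyticity, it holds on an open dense subset of $Y^m$. We may therefore choose a tuple satisfying all $m$ conditions.

Put $H=\operatorname{span}\{K(\theta_i,\theta_j)\}_{i,j}$. By symmetry, $\dim H\le m(m+1)/2$. By the maximality of $m$, we have $T_Y(\theta_j)\subseteq H$ for every $j$.

For $\theta\in Y$ near $\theta_1$, the $m$ vectors $K(\theta,\theta_j)$ remain independent, so they span $T_Y(\theta)$. Each equals $K(\theta_j,\theta)$ and hence lies in $H$. In particular, $(1,F(\theta))\in H$. By analyticity, this holds throughout $Y$. Thus $F(Y)$ lies in an affine subspace of dimension at most $(r+1)(r+2)/2-1=r(r+3)/2$. ∎

### A.3 The bounded-degree law (Theorem 3)

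Keep $Y$, $K$ and $T$ from A.2. We find a nonzero polynomial of degree at most $D$ that vanishes on $F(Y)$. By analyticity, we may replace $Y$ by a small connected open subset. We may then choose an analytic $(N+1)\times m$ matrix $P(\theta)$ whose columns form a basis of $T(\theta)$. Since $r<N/2$, we have $2m\le N+1$.

**Step 1: Enlarge the family of tangent spaces.**

Let $\mu$ be the largest rank of $[P(\theta)\mid P(\theta')]$ over $Y\times Y$. By (8), $\mu\le2m-1\le N$. Define two sets of complex $(N+1)\times m$ matrices:
$$
\mathcal A=\{P:\operatorname{rank}[P\mid P(\theta')]\le\mu\ \text{ for all }\theta'\in Y\},
$$
$$
\mathcal B=\{P':\operatorname{rank}[P\mid P']\le\mu\ \text{ for all }P\in\mathcal A\}.
$$
Both contain $P(Y)$. Both are defined by minors of degree at most $m$ in the unknown matrix. By (F4), each has degree at most $m^{(N+1)m}$, independently of $M$.

Since $Y$ is a connected analytic manifold, $P(Y)$ lies in a single irreducible component $\mathcal A_1$ of $\mathcal A$, and in a single irreducible component $\mathcal B_1$ of $\mathcal B$.

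**Step 2: Bound the set of intersection points.**

Let
$$
W=\{(P,P',\xi,\xi',v)\in\mathcal A_1\times\mathcal B_1\times\mathbb C^m\times\mathbb C^m\times\mathbb C^{N+1}:\ v=P\xi=P'\xi'\}.
$$
This set is cut out of the product by $2(N+1)$ quadratic equations. Hence
$$
\deg W\le m^{2(N+1)m}\,4^{N+1}\le\Big(\frac{N+1}2\Big)^{(N+1)^2}4^{N+1}\le D.
$$

On $\mathcal A_1\times\mathcal B_1$, the rank of $[P\mid P']$ is at most $\mu$, and it equals $\mu$ on a nonempty Zariski open subset. The part $W^\circ$ of $W$ over this subset is a vector bundle with irreducible base. It is open in $W$, so its closure is an irreducible component of $W$. Let $\Sigma$ be the Zariski closure of the projection of $W^\circ$ to $v$. Then $\Sigma$ is an irreducible cone of degree at most $D$.

Consider a point of $W^\circ$ over smooth points of $\mathcal A_1$ and $\mathcal B_1$. The base is open in a product, so every tangent vector is the sum of one with $\dot P=0$ and one with $\dot P'=0$. For the first, $\dot v=P\dot\xi$. For the second, $\dot v=P'\dot\xi'$. The projection to $v$ therefore has differential of rank at most $\mu$ on a dense open set. Thus $\dim\Sigma\le\mu\le N$.

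By (F4), a nonzero polynomial of degree at most $D$ vanishes on $\Sigma\subset\mathbb C^{N+1}$. Since $\Sigma$ is a cone, we may take this polynomial to be homogeneous.

**Step 3: Return to the targets.**

For a dense set of pairs $(\theta,\theta')\in Y\times Y$, the matrix $[P(\theta)\mid P(\theta')]$ has rank $\mu$. For these pairs, (8) gives $K(\theta,\theta')\in\Sigma$. By continuity, $(1,F(\theta))\in\Sigma$ for all $\theta\in Y$. Set the first variable of the homogeneous polynomial equal to one, and take a nonzero real or imaginary part. This gives the required polynomial.

Under the substitution (5), distinct monomials of degree at most $D$ become distinct powers of $s$, by uniqueness of expansions in base $E$. Each of the hypersurfaces therefore contains only finitely many points of the curve.

**Step 4: Attain the bound for odd $N$.**

Write $N=2k+1$ and $f(s)=s\,(1,\gamma_1(s),\dots,\gamma_k(s))$. Each $\gamma_i$ is a plane curve $(s^a,s^b)$ with $1\le a<b$. The polynomial
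$$
\delta_i(s,t)=\frac{\det(\gamma_i'(s),\gamma_i'(t))}{t-s}
$$
is symmetric, and $\delta_i(s,s)=ab(b-a)s^{a+b-3}$ is nonzero for $s\ne0$. The tangent lines of $\gamma_i$ at $s$ and $t$ meet at
$$
\kappa_i(s,t)=\gamma_i(s)+\frac{\det(\gamma_i(t)-\gamma_i(s),\gamma_i'(t))}{(t-s)\,\delta_i(s,t)}\,\gamma_i'(s).
$$
This rational function is symmetric, and the determinant in its numerator is divisible by $(t-s)^2$. Hence
$$
G(s,t)=\Big(\prod_i\delta_i(s,t)\Big)\big(1,\kappa_1(s,t),\dots,\kappa_k(s,t)\big)=\sum_{\alpha,\beta}G_{\alpha\beta}\,s^\alpha t^\beta
$$
is a symmetric polynomial map. For $s\ne0$, the vector $G(s,s)$ is a nonzero multiple of $f(s)$. For every $t$, the vector $G(s,t)$ lies in the space $U_s$ spanned by $f(s)$ and the $k$ vectors that have $\gamma_i'(s)$ in block $i$ and zeros elsewhere.

Take the bilinear model $F(x,y)=\sum_{\alpha,\beta}x_\alpha y_\beta G_{\alpha\beta}$. For $s\ne0$, it expresses $f(s)$ at $x_\alpha=\tau s^\alpha$, $y_\beta=s^\beta$ for a suitable $\tau\ne0$. Its partial derivatives there are multiples of the coefficients of the polynomial $t\mapsto G(s,t)=G(t,s)$. They all lie in $U_s$, so the rank is at most $k+1$. The target $f(0)=0$ has rank zero. ∎

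### A.4 Rank-one tensors (Theorem 4)

**Step 1: Choose parameters analytically.**

Write $f(u)=u_1\otimes\cdots\otimes u_p$, and suppose that $\{u:R_F(f(u))\le r\}$ has positive measure. This set is semialgebraic, so it has nonempty interior. By (F2), on some open set there is an analytic map $\theta(u)$ with $F(\theta(u))=f(u)$ along which the model rank is constant and at most $r$.

Put $\hat\theta=(1,\theta)$. Extend $K$ to a symmetric bilinear map $B$ with $B(\hat\theta,\hat\theta')=K(\theta,\theta')$. The image of $B(\hat\theta,\cdot)$ is $T(\theta)$. After shrinking the open set, we can therefore write
$$
B(\hat\theta(u),\cdot)=P(u)C(u),
$$
where $P$ and $C$ are analytic and $P$ has at most $r+1$ columns.

**Step 2: Differentiate once in each factor.**

Fix indices $i_1,\dots,i_p$. For $I\subseteq[p]$, write $\partial_I=\prod_{j\in I}\partial/\partial u_{j,i_j}$. Applying $\partial_{[p]}$ to $(1,f(u))=B(\hat\theta,\hat\theta)$ gives
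$$
(0,\ e_{i_1}\otimes\cdots\otimes e_{i_p})=\sum_{I\subseteq[p]}B(\partial_I\hat\theta,\partial_{I^c}\hat\theta).
$$
By symmetry, each term lies in the image of $B(\partial_I\hat\theta,\cdot)=\partial_I(PC)$ for some $I$ with $|I|\le p/2$. This image is contained in the span of the columns of the matrices $\partial_JP$ with $J\subseteq I$.

As the indices vary, at most $\sum_{j\le p/2}\binom pjd^j$ such operators $\partial_J$ occur, while the left sides give $d^p$ independent vectors. Hence
$$
d^p\le(r+1)\sum_{j\le p/2}\binom pjd^j.\qquad\blacksquare
$$

### A.5 Minimum-norm interpolation (Proposition 5)

Fix a parameter $\theta^*$ of least norm among those expressing $f^*$. It is nonzero and does not depend on $X$. If some minimum-norm interpolating parameter expresses $f^*$, then $\theta^*$ is also a minimum-norm interpolating parameter.

The matrix $J=dF(\theta^*)$ has rank greater than $n$. For some $X$, the rows of $XJ$ together with $\theta^*$ are therefore linearly independent. The same then holds for almost every $X$. For such $X$, the interpolation constraints are regular at $\theta^*$, and the Lagrange condition $\theta^*\in\operatorname{row}(XJ)$ fails. ∎

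### A.6 Recovery by gradient flow (Proposition 6)

**Step 1: Construct the model.**

Use the sets $C_i$ and the maps $g_i,h_i$ from A.1, and let $k_i$ be the value of $\rho$ on $C_i$. Introduce matrices $\Lambda_i\in\mathbb R^{N\times(N-k_i)}$ and a vector $\lambda\in\mathbb R^N$. Define
$$
Q=\Big(\sum_i\sigma_i-1\Big)^2+\sum_i\Big[(\sigma_i^2-\sigma_i)^2+\sigma_i^2\big(\|g_i(w)\|^2+h_i(w,z)^2+\|dg_i(w)\Lambda_i-I\|_{\mathrm F}^2\big)\Big],
$$
$$
G=w-\sum_i\sigma_i^2\Lambda_ig_i(w),\qquad F=G+Q\lambda.
$$
Where $Q\ne0$, the rank is $N$. Taking $\sigma=0$ shows that the model is full.

Where $Q=0$, exactly one $\sigma_i$ equals one and $F=w\in C_i$. Every point of $C_i$ occurs. The derivative there is $(I-\Lambda_i\,dg_i(w))\,dw$, and $I-\Lambda_i\,dg_i(w)$ is a projection of rank $k_i$. Thus $R_F=\rho$.

**Step 2: Separate the target from other interpolants.**

If $n\ge N$, almost every $X$ is injective, so every interpolating parameter expresses $f^*$. Otherwise $k=\rho(f^*)<n<N$. Fix a zero of $Q$ with $w=f^*$ and $\sigma_i=1$.

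Near this zero, the quantities $\sigma_i-1$, $\sigma_j$ for $j\ne i$, $g_i(w)$ and $dg_i(w)\Lambda_i-I$ are all $O(\sqrt Q)$. Taylor expansion gives
$$
G=w-\Lambda_ig_i(w)+O(Q),\qquad g_i(G)=O(Q).
$$
Near $f^*$, the set $\mathcal M=\{g_i=0\}$ is a $k$-dimensional manifold. Since $g_i$ is a submersion there, some $v\in\mathcal M$ satisfies $\|G-v\|\le C_0Q$, where $C_0$ does not depend on $\lambda$.

Let $U$ be the tangent space of $\mathcal M$ at $f^*$. Almost every $X$ is injective on $U$ and has rank greater than $k$. Choose a unit vector $\xi\in\operatorname{row}(X)\cap U^\perp$. Complete the fixed zero of $Q$ to a parameter $\theta^*$ by setting $\lambda=(C_0+1)\xi$.

Suppose that $\theta$ is near $\theta^*$ and $XF(\theta)=Xf^*$. Then $X(v-f^*)=O(Q)$. Injectivity on $U$ gives $v-f^*=O(Q)$, and hence $\langle\xi,v-f^*\rangle=O(Q^2)$. Consequently,
$$
0=\langle\xi,F(\theta)-f^*\rangle\ge-O(Q^2)-C_0Q+\big(C_0+\tfrac12\big)Q.
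$$
In a sufficiently small neighborhood, this forces $Q=0$. It follows that $F(\theta)=v=f^*$.

**Step 3: Apply local convergence.**

We conclude as in the separation argument of [3]. For a nonnegative analytic loss, the Łojasiewicz inequality gives the following property [16]. Given a neighborhood of a zero of the loss, gradient flow started in a sufficiently small neighborhood of that zero stays in the given one and converges to a zero.

Apply this at $\theta^*$, or at any parameter expressing $f^*$ when $n\ge N$. By Step 2, every such limit expresses $f^*$. ∎
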